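# Exponential complexity of the Fletcher–Reeves method under every monotone line search

Claude

*Autonomous unpublished manuscript*

This paper asks whether some choice of stepsizes can make the Fletcher–Reeves (FR) method, without restarts, efficient on smooth nonconvex functions. For $L\Delta/\varepsilon^2$ large, we construct a single function of at most $L\Delta/\varepsilon^2$ variables, with $L$-Lipschitz gradient and initial gap at most $\Delta$. On this function, every sequence of nonnegative stepsizes that never increases the objective needs at least $\exp(cL\Delta/\varepsilon^2)$ iterations to reduce the gradient norm to $\varepsilon$, where $c>0$ is an absolute constant. The stepsizes may be chosen with full knowledge of the function. The generalized Wolfe line search attains this bound up to the constant in the exponent. The lower bound follows from an inequality for all conjugate gradient methods with positive parameters and nonnegative stepsizes, which also covers the Dai–Yuan method and allows a limited increase of the objective.

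## 1. Introduction

We study the number of iterations that a conjugate gradient method needs to find an approximate stationary point of the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

Writing $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, we consider iterations

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.3}$$

with no restarts. The method of Fletcher & Reeves (1964) uses

$$\beta_k^{\rm FR}=\|g_k\|^2/\|g_{k-1}\|^2. \tag{1.4}$$

Once this formula is fixed, only the stepsizes $\alpha_k$ remain to be chosen.

The convergence theory of the FR method has grown by admitting more and more stepsizes. The relation $\liminf\|g_k\|=0$ was proved by Zoutendijk (1970) for exact line searches, by Al-Baali (1985) for strong Wolfe searches with parameter $\sigma<\frac12$, and by Liu *et al* (1995) for $\sigma=\frac12$. Dai & Yuan (1996) proved it for the generalized Wolfe conditions

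$$f_k-f_{k+1}\ge-\delta\alpha_kg_k^Td_k, \tag{1.5}$$

$$\sigma_1g_k^Td_k\le g_{k+1}^Td_k\le-\sigma_2g_k^Td_k, \tag{1.6}$$

where

$$0<\delta<\sigma_1<1,\qquad \sigma_2>0,\qquad \sigma_1+\sigma_2\le1. \tag{1.7}$$

They also showed that an ascent direction can occur if $\sigma_1+\sigma_2>1$.

Much less is known about efficiency. Powell (1977) observed, on a two-dimensional quadratic with exact searches, that a poor FR direction is followed by equally poor ones. For strongly convex functions and exact searches, slow examples were given by Nemirovsky & Yudin (1983) and by Das Gupta *et al* (2023), and the latter also proved a nonasymptotic upper bound. Polynomial bounds for nonconvex functions have been obtained for conjugate gradient methods with restart tests; see Chan–Renous-Legoubin & Royer (2022) and Neumaier *et al* (2024).

These slow examples fix the line search before choosing the function, so they do not tell us whether the formula (1.4) or the line search is at fault. The stepsizes have a real influence on later directions. Condition (1.6) admits very short steps, and if (1.7) is given up, a step may overshoot on purpose so that the next gradient cancels part of the old direction. Is there any line search that gives the FR method a polynomial iteration bound?

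We show that no monotone line search does. We call a sequence of stepsizes *monotone* if

$$\alpha_k\ge0\quad\text{and}\quad f_{k+1}\le f_k\qquad\text{for all }k. \tag{1.8}$$

This includes exact, Armijo, Goldstein and Wolfe searches with any parameters. It also permits ascent directions, since $\alpha_k=0$ is allowed.

Let $L$ be a Lipschitz constant of the gradient, let $\Delta$ bound $f(x_1)-\inf f$, let $\varepsilon$ be the required gradient norm, and put

$$K=L\Delta/\varepsilon^2. \tag{1.9}$$

For large $K$ we construct one function and one starting point such that the FR method needs at least $\exp(cK)$ iterations for **every** monotone sequence of stepsizes. Steepest descent with Wolfe searches needs $O(K)$ iterations on the same function. Lower bounds covering all stepsize schedules have recently been studied for steepest descent on convex functions (Ma & Chen (2026)), but there the function depends on the schedule. Here the stepsizes may depend on the function.

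Section 2 records that (1.5)–(1.7) give an upper bound $\exp(O(K))$. Section 3 contains the main result. It shows that any method (1.2)–(1.3) with $\beta_k>0$ and monotone stepsizes must make the sum of the numbers $(\beta_2\cdots\beta_k)^{-1}$ exponentially large before it can solve our example.

## 2. Upper bounds

The objective function is assumed to have the following properties.

**Assumptions 2.1** (1) $f$ is differentiable on $\mathbb R^n$ and its gradient is Lipschitz continuous with constant $L$; (2) $f(x_1)-\inf f\le\Delta$.

The next theorem is a quantitative version of the proof of Dai & Yuan (1996). We include it to show that the results of Section 3 are tight. It allows the FR parameter to be reduced, as in Gilbert & Nocedal (1992). Let

$$\beta_k=\eta_k\beta_k^{\rm FR},\qquad E_N=\sum_{k=1}^{N-1}\frac1{\eta_2\cdots\eta_k}, \tag{2.1}$$

where an empty product equals one. The FR method has $\eta_k=1$ and $E_N=N-1$.

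**THEOREM 2.2** Suppose that Assumptions 2.1 hold. Consider the method (1.2), (1.3), (2.1) with $\frac12\le\eta_k\le1$ and with positive stepsizes satisfying (1.5)–(1.7). If $\|g_k\|>\varepsilon$ for all $k<N$, then

$$E_N\le\exp\Big(\frac{50(1+\sigma_1)}{\delta(1-\sigma_1)^2}\,K\Big). \tag{2.2}$$

*Proof.* We may assume $N\ge2$. Put $\rho_k=-g_k^Td_k/\|g_k\|^2$ and $t_k=\|d_k\|^2/\|g_k\|^4$. Then $\rho_1=1$, and (1.3) and (1.6) give $1-\sigma_2\rho_k\le\rho_{k+1}\le1+\sigma_1\rho_k$ whenever $\rho_k>0$. By (1.7) and induction,

$$0<\rho_k<\frac1{1-\sigma_1},\qquad \rho_k+\rho_{k+1}\ge1. \tag{2.3}$$

Squaring $d_k+g_k=\beta_kd_{k-1}$, we obtain

$$t_k=\eta_k^2t_{k-1}+\frac{2\rho_k-1}{\|g_k\|^2}. \tag{2.4}$$

Define $\theta_1=1$ and $\theta_k=\eta_k^2\theta_{k-1}+1$. By (2.3) and (2.4), $t_k\le(1+\sigma_1)\theta_k/((1-\sigma_1)\varepsilon^2)$ for $k<N$.

The Lipschitz condition and (1.6) give $L\alpha_k\|d_k\|^2\ge(1-\sigma_1)\rho_k\|g_k\|^2$. Hence (1.5) yields $f_k-f_{k+1}\ge\delta(1-\sigma_1)\rho_k^2/(Lt_k)$, and summation gives

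$$\sum_{k<N}\frac{\rho_k^2}{\theta_k}\le B:=\frac{1+\sigma_1}{\delta(1-\sigma_1)^2}\,K. \tag{2.5}$$

Since $2(\rho_{k-1}^2+\rho_k^2)\ge1$ and $\theta_k\ge\theta_{k-1}/4$, it follows that $\sum_{k=2}^{N-1}1/\theta_k\le10B$. For $k\ge2$ we have $\theta_k\ge\frac54$, so $-\log(1-1/\theta_k)\le5/\theta_k$. Therefore

$$E_N\le\sum_{k=1}^{N-1}\frac1{(\eta_2\cdots\eta_k)^2}=\frac{\theta_{N-1}}{(\eta_2\cdots\eta_{N-1})^2}=\prod_{k=2}^{N-1}\Big(1-\frac1{\theta_k}\Big)^{-1}\le e^{50B}.\qquad\square$$

## 3. Lower bounds

Our main theorem makes no assumption on how $\alpha_k$ and $\beta_k$ are computed.

**THEOREM 3.1** There are absolute constants $c>0$ and $K_0$ with the following property. Let $L,\Delta,\varepsilon>0$ satisfy $K=L\Delta/\varepsilon^2\ge K_0$. Then there exist $n\le K$, a function $f\in C^\infty(\mathbb R^n)$ and a point $x_1$, satisfying Assumptions 2.1 and $\|g_1\|^2=102\varepsilon^2$, such that the following holds for every iteration (1.2)–(1.3) with $\alpha_k\ge0$ and $\beta_k>0$. If $\|g_N\|\le\varepsilon$, then

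$$\sum_{k=1}^{N-1}\frac1{\beta_2\cdots\beta_k}\ \ge\ \frac1{34}\exp\Big(\frac{cK}{(1+U/\Delta)^2}\Big), \tag{3.1}$$

where

$$U=\sum_{k=1}^{N-1}\max\{f_{k+1}-f_k,\,0\}. \tag{3.2}$$

Monotone stepsizes have $U=0$. We prove the theorem through Lemmas 3.2–3.4, after describing the idea. Put

$$m_k=\frac1{\beta_2\cdots\beta_k},\qquad u_k=m_kd_k,\qquad\lambda_k=\alpha_k/m_k,\qquad u_0=0.$$

Then (1.2)–(1.3) become

$$u_k=u_{k-1}-m_kg_k,\qquad x_{k+1}=x_k+\lambda_ku_k,\qquad m_k>0,\quad\lambda_k\ge0. \tag{3.3}$$

For vectors $a$ and $p$, write

$$\|a\wedge p\|=\big(\|a\|^2\|p\|^2-(a^Tp)^2\big)^{1/2}.$$

This area does not change when a multiple of either vector is added to the other. Hence, if $f$ depends only on the distance from a centre $C$, the angular momentum $\|(x_k-C)\wedge u_k\|$ is constant, whatever the stepsizes. Powell's (1977) observation is an instance of this conservation law.

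We move the centre $T$ times, each time along a new coordinate axis, and show that each move multiplies the angular momentum. Each move is driven by an extra variable, which we call a clock. At the iterates the function is nonincreasing in every clock, so a clock never runs backwards. While the centre is moving, each gradient accelerates the clock more than it accelerates the other variables. Thus no choice of stepsizes lets the iterates keep up with the centre.

The clocks are started one after another. This way of hiding coordinates is familiar from oracle lower bounds; see Carmon *et al* (2020).

We now define the function. Fix a nondecreasing $\zeta\in C^\infty(\mathbb R)$ with $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$ and $\zeta'\le2$. Let

$$h(t)=5\int_0^t\zeta(s)\zeta(6-s)\,ds,\qquad\psi(t)=(1+t)\,\zeta(1+t)\,\zeta\Big(\frac{3-t}2\Big). \tag{3.4}$$

Then $0\le h\le30$, $h'\ge0$, $h'(0)=0$, and $h'=5$ on $[1,5]$. Also $0\le\psi\le4$, $\psi=0$ outside $(-1,3)$, $\psi'=1$ on $[0,1]$, and $\psi'\ge-4$ on $[1,3]$.

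Let $T\ge4$ be an integer. The variables are $x=(y,z)$, where $y\in\mathbb R^{T+1}$, with orthonormal basis $e_0,\dots,e_T$, and $z=(z^{(1)},\dots,z^{(T)})$ is the vector of clocks. Define

$$C(z)=\sum_{j=1}^T\zeta(z^{(j)}-3)\,e_j,\qquad r=\|y-C(z)\|,\qquad\chi=\zeta\Big(\frac{4-r^2}3\Big),$$

$$S_j(z)=\sum_{i<j}\zeta(5-z^{(i)})^2,\qquad G_j(z)=\zeta(1-S_j(z)),$$

$$P(z)=\sum_{j=1}^Th(z^{(j)}),\qquad Q(z)=\sum_{j=1}^TG_j(z)\,\psi(z^{(j)}).$$

We have $\chi=1$ for $r\le1$ and $\chi=0$ for $r\ge2$. The function $G_j$ is nondecreasing in every clock. It vanishes if $z^{(i)}\le4$ for some $i<j$, and it equals one if $z^{(i)}\ge5$ for all $i<j$. Up to scaling, our example is

$$f(y,z)=\sqrt{1+r^2}-P(z)-\chi\,Q(z),\qquad y_1=-e_0,\qquad z_1=(3,0,\dots,0). \tag{3.5}$$

Write $D_j=-\partial f/\partial z^{(j)}$ and

$$Z=\{z\ge0:\ z^{(j)}>0\text{ implies }z^{(i)}>4\text{ for all }i<j\}.$$

**LEMMA 3.2** The function (3.5) is $C^\infty$, and its gradient has a Lipschitz constant $L_0\ge1$ that does not depend on $T$. Moreover $0\le Q\le4$, $f(x_1)-\inf f\le37T$, $\|g_1\|^2=\frac{51}2$, and

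$$\nabla_yf=\nu\,(y-C(z))\ \text{ for a scalar }\nu=\nu(x)>0,\qquad\|\nabla_yf\|\le12. \tag{3.6}$$

If $z\in Z$, then the following statements hold.

(a) $D_j\ge0$ for all $j$.

(b) If $z^{(j)}=0$ and $D_j>0$, then $r<2$ and $z^{(i)}>4$ for all $i<j$.

(c) If $3\le z^{(j)}\le4$, then $\|\nabla_yf\|\le1$ and $D_j\ge3$.

(d) $\|\nabla f\|\ge1/\sqrt2$ unless $z^{(j)}\ge5$ for all $j$.

*Proof.* Fix any $z$, and let $j$ be the least index with $z^{(j)}\le3$. Near $z$ we have $\psi(z^{(i)})=0$ for $i<j$ and $G_i=0$ for $i>j$, so $Q$ coincides with its $j$th term. If there is no such index, $Q$ vanishes near $z$. Hence $0\le Q\le4$.

In this paragraph, "bounded" means bounded in Euclidean or operator norm independently of $T$. The Hessian of $S_j$ is diagonal with bounded entries, and $\|\nabla S_j\|\le4\sqrt{S_j}$. The derivatives of $G_j$ vanish where $S_j\ge1$. Thus $G_j$, and therefore $Q$, has bounded gradient and Hessian. The same is true of the functions $\xi\mapsto\sqrt{1+\|\xi\|^2}$ and $\xi\mapsto\zeta((4-\|\xi\|^2)/3)$. The map $(y,z)\mapsto y-C(z)$ has Jacobian of norm at most $3$. Its second derivative has norm at most $\max|\zeta''|$, because different components of $C$ depend on different clocks. Finally, the Hessian of $P$ is diagonal with bounded entries. By the chain and product rules, the Hessian of $f$ is bounded.

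The bound on the initial gap follows from $f(x_1)\le\sqrt2$ and $f\ge-30T-3$. Differentiation gives the first part of (3.6) with

$$\nu=\frac1{\sqrt{1+r^2}}+\frac23\,\zeta'\Big(\frac{4-r^2}3\Big)Q. \tag{3.7}$$

The second term vanishes for $r\ge2$, so $\nu r\le1+\frac{32}3<12$. Further,

$$D_j=h'(z^{(j)})+\zeta'(z^{(j)}-3)\,e_j^T\nabla_yf+\chi G_j\psi'(z^{(j)})+\chi\sum_{i>j}\psi(z^{(i)})\frac{\partial G_i}{\partial z^{(j)}}. \tag{3.8}$$

The last sum is nonnegative, and it vanishes if $z^{(j)}\le4$. At $x_1$ these formulae give $\nu=1/\sqrt2$, $D_1=5$ and $D_j=0$ for $j\ge2$. Hence $\|g_1\|^2=\frac{51}2$.

Now let $z\in Z$. We read off four cases from (3.8).

- If $0\le z^{(j)}\le1$, then $D_j\ge\chi G_j$, with equality when $z^{(j)}=0$.
- If $1\le z^{(j)}\le3$, then $D_j\ge5-4=1$.
- If $3\le z^{(j)}\le4$, then $\psi(z^{(i)})=0$ for $i\le j$ and $G_i=0$ for $i>j$. Thus $Q=0$, $\|\nabla_yf\|\le1$ and $D_j\ge5-2=3$.
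- If $z^{(j)}\ge4$, then $D_j\ge h'(z^{(j)})$, which equals $5$ when $z^{(j)}\le5$.

This proves (a)–(c). For (d), let $j$ be the least index with $z^{(j)}<5$, so that $G_j=1$. If $r\le1$, the four cases give $D_j\ge1$. If $r\ge1$, then (3.7) gives $\|\nabla_yf\|\ge r/\sqrt{1+r^2}\ge1/\sqrt2$. □

In the next two lemmas we consider an arbitrary iteration (3.3) on the example (3.5), and we suppose that

$$\|g_N\|<1/\sqrt2. \tag{3.9}$$

We split $u_k=(v_k,w_k)$ in the same way as $x_k=(y_k,z_k)$, and we write $r_k=\|y_k-C(z_k)\|$. Let

$$V_j=\operatorname{span}\{e_0,\dots,e_j\},\qquad C_0=0,\qquad C_j=e_1+\dots+e_j.$$

Let $k_j$ be the first $k$ with $w_k^{(j)}>0$, and let $\ell_j$ be the first $k$ with $z_k^{(j)}\ge4$. Thus clock $j$ starts at iteration $k_j$, and the $j$th move of the centre is complete at iteration $\ell_j$. Put $\ell_0=1$.

**LEMMA 3.3** For all $k$ we have $z_k\in Z$, $w_k\ge0$ and $z_{k+1}\ge z_k$. The indices above exist and satisfy

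$$1=k_1<\ell_1\le k_2<\ell_2\le\dots\le k_T<\ell_T\le N, \tag{3.10}$$

and $r_{k_j}<2$ for all $j$. If $k\le\ell_j$, then $y_k,v_k\in V_j$. If $\ell_{j-1}\le k\le\ell_j$, then

$$C(z_k)=C_{j-1}+\zeta(z_k^{(j)}-3)\,e_j. \tag{3.11}$$

*Proof.* We show by induction that $z_k\in Z$, that $w_{k-1}\ge0$, and that $w_{k-1}^{(j)}>0$ implies $z_k^{(i)}>4$ for all $i<j$. This holds for $k=1$.

Suppose that it holds for $k$. Since $w_k^{(j)}=w_{k-1}^{(j)}+m_kD_j(x_k)$, Lemma 3.2(a) gives $w_k\ge0$, and so $z_{k+1}\ge z_k$. If $D_j(x_k)>0$, then $z_k^{(i)}>4$ for all $i<j$. This follows from the definition of $Z$ when $z_k^{(j)}>0$, and from Lemma 3.2(b) when $z_k^{(j)}=0$. Therefore $w_k^{(j)}>0$ implies $z_{k+1}^{(i)}>4$ for all $i<j$, and $z_{k+1}\in Z$. The induction is complete.

By (3.9) and Lemma 3.2(d), every component of $z_N$ is at least $5$. Thus the indices exist and $k_j<\ell_j\le N$. Clearly $k_1=1$ and $r_1=1$. For $j\ge2$ we have $z_k^{(j)}=0$ for $k\le k_j$, and $D_j(x_{k_j})>0$. Lemma 3.2(b) then gives $r_{k_j}<2$ and $\ell_{j-1}\le k_j$, which proves (3.10).

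Consequently, for $j\ge1$, we have $z_k^{(i)}=0$ whenever $i>j$ and $k\le\ell_j$. This gives (3.11), and it shows that $C(z_k)\in V_j$ for $k\le\ell_j$. The assertion on $y_k$ and $v_k$ follows from (3.3) and (3.6) by induction. □

Define the angular momentum after the $j$th move by

$$I_j=\|(y_{\ell_j}-C_j)\wedge v_{\ell_j}\|. \tag{3.12}$$

The following lemma is the central step.

**LEMMA 3.4** We have $I_1\ge1/\sqrt2$. For $2\le j\le T$,

$$\|v_{k_j}\|\ge\tfrac12I_{j-1},\qquad I_j^2\ge\Big(1+\frac4{9R^2}\Big)I_{j-1}^2, \tag{3.13}$$

where $R$ is any positive number with $R\ge\max\{r_{\ell_j-1},r_{\ell_j}\}$.

*Proof.* Fix $j$. For $k\le\ell_j$ write

$$y_k-C_{j-1}=a_k+b_ke_j,\qquad v_k=p_k+q_ke_j,\qquad a_k,p_k\in V_{j-1}.$$

Put $s_k=\zeta(z_k^{(j)}-3)$ and $\mu_k=m_k\nu(x_k)>0$. By (3.3), (3.6) and (3.11),

$$p_k=p_{k-1}-\mu_ka_k,\qquad q_k=q_{k-1}-\mu_k(b_k-s_k)\qquad(\ell_{j-1}\le k\le\ell_j), \tag{3.14}$$

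$$a_{k+1}=a_k+\lambda_kp_k,\qquad b_{k+1}=b_k+\lambda_kq_k\qquad(\ell_{j-1}\le k<\ell_j). \tag{3.15}$$

First let $j=1$, and identify $V_0$ with $\mathbb R$. For $k<\ell_1$ we have $3\le z_k^{(1)}<4$, so Lemma 3.2(c) gives $\|v_k\|\le w_k^{(1)}/3$. Hence $\|y_k-y_1\|\le(z_k^{(1)}-3)/3<\frac13$, and $a_k<0$ for these $k$.

Put $\Lambda_0=0$ and $\Lambda_k=(b_k-1)p_k-a_kq_k$. Relations (3.14) and (3.15) give

$$\Lambda_k-\Lambda_{k-1}=\mu_k(1-s_k)a_k\qquad(1\le k\le\ell_1).$$

This increment equals $-1/\sqrt2$ for $k=1$, is nonpositive for $k<\ell_1$, and is zero for $k=\ell_1$. Thus $I_1=|\Lambda_{\ell_1}|\ge1/\sqrt2$.

Now let $j\ge2$, and assume inductively that $I_{j-1}>0$. By Lemma 3.3, $b_k=q_k=0$ at $k=\ell_{j-1}$. It follows from (3.14) and (3.15) that

$$\|a_k\wedge p_k\|=I_{j-1}\qquad(\ell_{j-1}\le k\le\ell_j). \tag{3.16}$$

In this range $\|a_k\|\le r_k$, by (3.11). Taking $k=k_j$ and using $r_{k_j}<2$, we obtain the first inequality in (3.13).

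Let $\bar x=(\bar y,\bar z)$ be the point of the segment $[x_{\ell_j-1},x_{\ell_j}]$ at which $\bar z^{(j)}=4$, and write $\bar y-C_{j-1}=\bar a+\bar be_j$. We claim that

$$|\bar b|\le\tfrac13. \tag{3.17}$$

Let $k'$ be the first index with $z_{k'}^{(j)}>3$, so that $\ell_{j-1}<k'\le\ell_j$. Since $s_k=0$ for $k<k'$, relations (3.14) and (3.15) show that $b_{k'-1}=q_{k'-1}=b_{k'}=0$. If $k'=\ell_j$, then $\bar b=0$. Otherwise Lemma 3.2(c) gives

$$|q_k-q_{k-1}|\le m_k\le\tfrac13\big(w_k^{(j)}-w_{k-1}^{(j)}\big)\qquad(k'\le k<\ell_j),$$

and so $|q_k|\le w_k^{(j)}/3$ for these $k$. Along the polygonal path from $x_{k'}$ to $\bar x$, the coordinate $b$ therefore changes by at most one third of the increase in $z^{(j)}$. That increase is less than one, which proves (3.17).

Put $p=p_{\ell_j-1}$ and $q=q_{\ell_j-1}$. The vector $v_{\ell_j}-v_{\ell_j-1}$ is a multiple of $y_{\ell_j}-C_j$, and $y_{\ell_j}-\bar y$ is a multiple of $v_{\ell_j-1}$. Hence

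$$I_j^2=\big\|(\bar a+(\bar b-1)e_j)\wedge(p+qe_j)\big\|^2=\|\bar a\wedge p\|^2+\|(\bar b-1)p-q\bar a\|^2. \tag{3.18}$$

By (3.16), $\|\bar a\wedge p\|=I_{j-1}$, and in particular $\bar a\ne0$. The component of $(\bar b-1)p-q\bar a$ orthogonal to $\bar a$ has length $|\bar b-1|\,I_{j-1}/\|\bar a\|$. Here $|\bar b-1|\ge\frac23$ by (3.17), and $\|\bar a\|\le R$ because $\bar a$ lies between $a_{\ell_j-1}$ and $a_{\ell_j}$. The second inequality in (3.13) now follows from (3.18). □

It remains to bound the distances $R$ on average. This is the only place where the values $f_k$ are used.

*Proof of Theorem 3.1.* Consider first the unscaled example (3.5), and suppose that (3.9) holds. For $2\le j\le T-1$, let $U_j$ be the part of the sum (3.2) with $k_j\le k<\ell_j$, and put

$$R_j=7+U_j+P(z_{\ell_j})-P(z_{k_j}).$$

Since $r_{k_j}<2$, we have $f_{k_j}\le\sqrt5-P(z_{k_j})$. The sequence $P(z_k)$ is nondecreasing. Hence, for $k_j\le k\le\ell_j$,

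$$r_k\le f_k+P(z_k)+4\le f_{k_j}+U_j+P(z_{\ell_j})+4\le R_j.$$

We may therefore take $R=R_j$ in Lemma 3.4. By (3.10) and $0\le P\le30T$,

$$\sum_{j=2}^{T-1}R_j\le37T+U. \tag{3.19}$$

Using $\log(1+t)\ge t/2$ for $0\le t\le1$, the convexity of $R\mapsto R^{-2}$, and $T-2\ge T/2$, we obtain

$$\log\frac{I_{T-1}}{I_1}\ge\frac19\sum_{j=2}^{T-1}\frac1{R_j^2}\ge\frac{(T-2)^3}{9(37T+U)^2}\ge\frac{10^{-5}\,T}{(1+U/(37T))^2}.$$

On the other hand, (3.3), (3.6), (3.10) and (3.13) give

$$12\sum_{k<N}m_k\ge\|v_{k_T}\|\ge\tfrac12I_{T-1}.$$

Since $I_1\ge1/\sqrt2$ and $24\sqrt2<34$, it follows that

$$\sum_{k<N}m_k\ge\frac1{34}\exp\Big(\frac{10^{-5}\,T}{(1+U/(37T))^2}\Big). \tag{3.20}$$

Finally, let $K_0=592L_0$ and put

$$T=\Big\lfloor\frac K{148L_0}\Big\rfloor,\qquad\gamma=\frac{2\varepsilon L_0}L,\qquad F(x)=2\varepsilon\gamma\,f(x/\gamma),$$

with starting point $\gamma x_1$. Then $T\ge4$, $T\ge K/(296L_0)$ and $n=2T+1\le K$. The gradient of $F$ is $L$-Lipschitz, and its squared norm at the starting point is $102\varepsilon^2$. The initial gap is at most $2\varepsilon\gamma\cdot37T$, a number that lies in $[\Delta/2,\Delta]$.

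Dividing the iterates for $F$ by $\gamma$ gives an iteration for $f$ with the same $\beta_k$ and with nonnegative stepsizes. If $\|\nabla F\|\le\varepsilon$ at the $N$th iterate, then (3.9) holds. The total increases (3.2) for the two functions satisfy $U_f/(37T)\le2U_F/\Delta$. Thus (3.20) gives (3.1) for $F$, with $c=10^{-5}/(1184L_0)$. □

For the FR formula the product in (3.1) telescopes, and this gives the result announced in Section 1.

**COROLLARY 3.5** Let $f$ and $x_1$ be as in Theorem 3.1. Consider the method (1.2), (1.3), (2.1) with any $\eta_k>0$ and any $\alpha_k\ge0$. If $N$ is the first index with $\|g_N\|\le\varepsilon$, then

$$E_N\ge\frac1{3468}\exp\Big(\frac{cK}{(1+U/\Delta)^2}\Big). \tag{3.21}$$

In particular, the FR method has $N>e^{cK}/3468$ for every monotone sequence of stepsizes.

*Proof.* For $k<N$ we have

$$\frac1{\beta_2\cdots\beta_k}=\frac{\|g_1\|^2}{\|g_k\|^2\,\eta_2\cdots\eta_k}\le\frac{102}{\eta_2\cdots\eta_k}.$$

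Now apply (3.1). □

For monotone stepsizes the factor $1/3468$ can be removed by halving $c$ and enlarging $K_0$. The same function is also hard for the method of Dai & Yuan (1999), which uses

$$\beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}. \tag{3.22}$$

**COROLLARY 3.6** Let $f$ and $x_1$ be as in Theorem 3.1. Consider the method (1.2), (1.3), (3.22) with any $\alpha_k\ge0$ for which the denominators in (3.22) are positive, as they are under the Wolfe conditions. If $N$ is the first index with $\|g_N\|\le\varepsilon$, then

$$N^{3/2}\ge\frac1{6936}\exp\Big(\frac{cK}{(1+U/\Delta)^2}\Big). \tag{3.23}$$

*Proof.* We bound $\|u_k\|$ as in Dai & Yuan (1999). From (1.3) and (3.22) we have $g_k^Td_k=\beta_kg_{k-1}^Td_{k-1}$, so $g_k^Tu_k=-\|g_1\|^2$ for $k<N$. Squaring $u_{k-1}=u_k+m_kg_k$ gives

$$\|u_k\|^2-\|u_{k-1}\|^2=2m_k\|g_1\|^2-m_k^2\|g_k\|^2\le\frac{\|g_1\|^4}{\|g_k\|^2}.$$

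Hence $\|u_k\|\le102\varepsilon\sqrt k$ for $k<N$. Since $m_k\|g_k\|^2=\|g_1\|^2+g_k^Tu_{k-1}$, we get $m_k\le204\sqrt k$. The left-hand side of (3.1) is therefore at most $204N^{3/2}$. □

Theorem 2.2 and Corollary 3.5 bound the same quantity $E_N$ from both sides. For the FR method, every line search satisfying (1.5)–(1.7) with fixed parameters has worst-case complexity $\exp(\Theta(K))$. No other monotone line search can improve more than the constant in the exponent. In particular, relaxing $\sigma_1+\sigma_2\le1$ and accepting ascent directions does not help.

Reducing $\beta_k$ does help, and the two bounds measure by how much. For $\frac12\le\eta_k\le1$, the number $\log E_N$ lies between one half of

$$\log(N-1)+\sum_{k=2}^{N-1}\log(1/\eta_k)$$

and this expression itself. So in the worst case the expression must reach a value of order $K$, whichever monotone stepsizes are used. For a fixed $\eta_k=\eta<1$ this takes $O(K/(1-\eta))$ iterations, but for $\eta_k=1-O(1/k)$ it still takes exponentially many.

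We close with the limits of these results. The example is nonconvex, its level sets are unbounded, and its dimension grows with $K$. No attempt has been made to obtain a good constant $c$. Iterations with $\alpha_k=0$ are counted; treating a run of them as free would amount to reducing $\beta_k$. Restarts and negative stepsizes are not covered. For nonmonotone stepsizes, (3.21) shows that the FR method can solve the example in a number of iterations polynomial in $K$ only if the total increase $U$ is at least of order $\Delta\sqrt{K/\log K}$. We do not know whether such large increases, or negative stepsizes, can give the FR method a polynomial bound under Assumptions 2.1.
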